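# Coresets for Time Series Clustering with Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for time series whose cluster label changes over time according to a hidden Markov chain, a problem left open by Huang, Sudhir and Vishnoi. Known ways of subsampling such data need the chain to forget its past quickly, and tabulating the likelihood takes space exponential in the number of parameters. We show that any $n$ observations in $\mathbb R^d$ have a coreset of size quasi-polynomial in $k$, $d$, $1/\varepsilon$ and $\log n$ that approximates the log-likelihood of *every* $k$-state hidden Markov model with Gaussian autoregressive emissions. We assume nothing about the data, the transition matrix, the covariances or the autocorrelations. The error has the multiplicative-plus-additive form of lightweight coresets. We also prove that purely multiplicative error needs size exponential in $k$, and that even for bounded emission costs, a sample chosen without reading the data must have super-polynomial size.

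## 1 Introduction

A time series dataset $\mathcal X=\{X_i=(x_{i0},\dots,x_{iT_i}) : i\in[N]\}$ records $d$ features of $N$ entities over time. We write $n=\sum_i T_i$. In model-based clustering, each of $k$ clusters is a generative model, and the parameters are chosen by maximum likelihood. Since $n$ can be very large, one wants a *coreset*: a small sample from which the objective can be evaluated for all parameters.

Huang, Sudhir and Vishnoi [14] constructed coresets for mixtures of autocorrelated Gaussians, where each entity stays in one cluster forever. In speech, physiology and economics, however, a series moves between regimes, and the standard model is a hidden Markov model (HMM) [12, 20]. Extending coresets to HMMs is the first problem raised in the conclusion of [14].

The difficulty is that the log-likelihood of an HMM is not a sum over observations. It is the logarithm of a long product of matrices. If all transition probabilities are bounded below, one can cut the product into short blocks and sample blocks. This excludes mixtures, change-point models, periodic chains and persistent regimes. In general, a $k$-state chain has up to $k-1$ nested time scales, which are unknown when the coreset is built. Sampling separately at each scale multiplies the sample sizes, and the result is exponential in $k$. Can one avoid this without restricting the chain?

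**Our contributions.** We show that one can. Our main result (Theorem 4.3) is a coreset of size
$$\exp\big(O(L^5)\big),\qquad L=\ln\frac{2kd\ln(3n)}{\varepsilon},$$
that is valid for all $k$-state HMMs with Gaussian autoregressive emissions at once. To our knowledge, it is the first coreset for HMMs. The error is an $\varepsilon$ fraction of the objective, plus an $\varepsilon$ fraction of a one-cluster cost, plus $\varepsilon$ per observation.

The underlying result (Theorem 4.4) does not use Gaussianity. When emission costs are bounded, it estimates the log-likelihood of an arbitrary sequence of length $T$ under an arbitrary HMM in time quasi-polynomial in $k$, $\log T$ and the inverse accuracy. The positions it reads depend on neither the data nor the model.

Two lower bounds explain the form of these results. Without the one-cluster term, every summary needs $2^{\Omega(k)}$ bits, even under the assumptions of [14] (Theorem 4.7). The exponent 5 in Theorem 4.4 cannot be lowered below 2 (Theorem 4.8).

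Our proof does not use the sensitivity framework. We write the log-likelihood as the value of a one-player game that zooms in on a random time period. We then prove two facts:

1. For every transition matrix, some near-optimal strategy changes its action only polylogarithmically often.
2. The value of such a game can be estimated with polylogarithmically many levels of nested sampling.

## 2 Related work

**Coresets for mixtures.** Lucic et al. [17] give polynomial-size coresets for static Gaussian mixtures with bounded eigenvalues. Feldman, Kfir and Wu [9] allow arbitrary covariances for integer inputs, with size exponential in $k$ and $d$. Hu, Huang and Xu [13] study uniform sampling for data drawn from a mixture. Our error guarantee follows the lightweight coresets of Bachem, Lucic and Krause [3]. In all these works the objective is a sum over points.

**Coresets for time series.** The closest work is [14]. For mixtures with bounded condition number and stable diagonal autocorrelations, it obtains multiplicative error with polynomial size independent of $n$. Its two sampling stages, over entities and then over periods, use the fact that labels never change. Coresets for $k$-segmentation [21] allow at most $k-1$ changes.

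**Subsampling long sequences.** Stochastic inference for HMMs uses buffered subsequences and relies on the decay of memory [10, 27]. Testers for regular languages [1, 4] use the components and periods of an automaton, as we do, but their transitions are only allowed or forbidden. Andoni, Krauthgamer and Onak [2] use hierarchical sampling and recursive hard instances for edit distance.

**Nested simulation.** Sparse sampling [15] evaluates a decision process at a cost exponential in its horizon. The depth of nesting has been reduced by policy iteration [16], by duality for optimal stopping [6], and by entropic smoothing [11]. Remark 4.9 lists the ideas we borrow.

## 3 Clustering model and coreset definition

**HMM clustering with time series data.** A parameter $\theta$ consists of a probability vector $\alpha$ on $[k]$, a $k\times k$ stochastic matrix $P$, and triples $(\mu^{(l)},\Sigma^{(l)},\Lambda^{(l)})_{l\in[k]}$. Here $\mu^{(l)}\in\mathbb R^d$, $\Sigma^{(l)}$ is positive definite, and $\Lambda^{(l)}$ is any $d\times d$ matrix. Each entity has hidden labels $z_1,z_2,\dots$ drawn from the chain $(\alpha,P)$. When $z_t=l$,
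$$x_{it}=\mu^{(l)}+\Lambda^{(l)}x_{i,t-1}+N(0,\Sigma^{(l)}).$$
Let $\psi_{it}(l)=\frac12\|(\Sigma^{(l)})^{-1/2}(x_{it}-\mu^{(l)}-\Lambda^{(l)}x_{i,t-1})\|^2$.

**Problem 1 (Clustering with HMM time series data).** Minimize the negative log-likelihood conditioned on the initial values,
$$f(\theta)=-\sum_{i\in[N]}\ln\sum_{z\in[k]^{T_i}}\alpha_{z_1}\prod_{t=2}^{T_i}P_{z_{t-1}z_t}\prod_{t=1}^{T_i}\frac{e^{-\psi_{it}(z_t)}}{|2\pi\Sigma^{(z_t)}|^{1/2}}.$$

Taking $P=I$ gives a mixture of time series, without the exponent $1/T_i$ used in [14]. Taking all rows of $P$ equal to $\alpha$ and all $\Lambda^{(l)}=0$ gives a static Gaussian mixture.

**Our coreset definition.** As in [14, 17], we remove an offset that does not depend on the observations. Let $\phi(\theta)=\frac n2\min_l\ln|2\pi\Sigma^{(l)}|$ and $f'=f-\phi\ge0$. The *one-cluster cost* is
$$\mathrm{var}(\theta)=\max_{l\in[k]}\ \min_{\mu^{(l)}}\ \sum_{i,t}\psi_{it}(l).$$
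It measures the variance of the data in the units of the model, and does not depend on the means or on $P$.

**Definition 3.1 (Lightweight coresets for HMM time series clustering).** A lightweight $\varepsilon$-coreset is a set $S$ of entity-time pairs $(i,t)$, stored with $(x_{it},x_{i,t-1})$ and some auxiliary numbers, from which one can compute $f'_S(\theta)$ such that for all $\theta$,
$$|f'_S(\theta)-f'(\theta)|\le\varepsilon\big(f'(\theta)+\mathrm{var}(\theta)+n\big).\tag{1}$$
Its size is the number of stored numbers.

Our auxiliary numbers are interval ends, sums of sampling weights, a few of the $T_i$, and a whitening map.

As an illustration, suppose that $\Sigma^{(l)}\succeq I$ and $\|\Lambda^{(l)}\|\le1$, and let $v$ be the total variance of the vectors $(x_{it},x_{i,t-1})$. Then $\mathrm{var}(\theta)\le vn$ and $f\ge f'+0.9n$. So (1) approximates $f$ itself within a factor $1\pm2\varepsilon(1+v)$.

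## 4 Theoretical results

Throughout, $C$ is a sufficiently large absolute constant. Running times count arithmetic operations, comparisons, $\exp$ and $\ln$. Our construction sees the Gaussians only through the following problem.

**Definition 4.1 (Path problem).** We are given $k\ge2$ and *masses* $m_1,\dots,m_T\ge1$. A *query* consists of weights $w:[k]^2\to[0,\infty]$, costs $c_t:[k]\to[0,m_t]$, and $\kappa\in(0,1]$.

For $0\le t^-<t^+\le T+1$, the interval $J=(t^-,t^+)$ consists of the times strictly between its ends, and $m(J)=\sum_{t\in J}m_t$. A *path* on $J$ is a sequence of states $z=(z_{t^-},\dots,z_{t^+})$. Its weight $w(z)$ is the sum of $w$ over its steps, and $\mathrm{cost}(z)=w(z)+\sum_{t\in J}c_t(z_t)$. The goal is to estimate
$$F(J,a,b)=-\kappa\ln\sum_{z\text{ from }a\text{ to }b}e^{-\mathrm{cost}(z)/\kappa}.$$

Let $F^0$ be the same quantity with all $c_t=0$. It depends on $J$ only through its length and is computed by repeated squaring. If $F^0$ is finite, then $0\le F-F^0\le m(J)$.

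For an accuracy $\xi\in(0,1)$ and an integer $h\ge\max\{2,\log_{4/3}\sum_tm_t\}$, set
$$K=Ck^4h/\xi,\qquad R=C\ln k\,\ln^2K,\qquad \tau_j=\frac{\xi}{2R}\Big(1+\frac1{10R}\Big)^{j^\star-j},\tag{2}$$
where $j^\star$ is the least integer for which $\tau_0\ge12h$. Also set
$$H=2h+1+h\tau_0\ln(hk^3),\qquad B=\big\lceil(30hk^3H^2/\tau_{j^\star}^2)^2\big\rceil.\tag{3}$$

An interval is *small* if $m(J)\le K$. Any other interval is split as follows. Lay its masses end to end along $[0,m(J)]$, and pick a uniform point in the middle half. The time $t$ covering that point is the *pivot*. It leaves intervals $J_1$ and $J_2$ on its left and right, and
$$\Pr[\text{pivot}=t]\le 2m_t/m(J),\qquad m(J_1),m(J_2)\le\tfrac34m(J).\tag{4}$$
A random *successor* is $J_1$, $J_2$ or nothing, with probabilities proportional to $m(J_1)$, $m(J_2)$ and $m_t$.

For $a,p\in[k]$, fix a closed walk $a=a_0,a_1,\dots,a_p=a$ of least weight, possibly infinite. An *action* is a triple $g=(a,p,\varphi)$ with $0\le\varphi<p$. It prescribes the state $g(t)=a_{(t-\varphi)\bmod p}$ at time $t$. There are at most $k^3$ actions, and those with $p=1$ are constant.

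**Definition 4.2 (Splitting game).** A *position* is a tuple $v=(J,a,b,g)$, where $J$ is nonempty, $F^0(J,a,b)<\infty$, and $g$ is the previous action. Let
$$\mathrm{val}(v)=\big(F(J,a,b)-F^0(J,a,b)\big)/m(J)\in[0,1].$$
If $J$ is small, the player pays $\mathrm{val}(v)$ and the game ends. Otherwise a pivot $t$ is drawn and the player picks an action $g'$. Put $x=g'(t)$ and
$$\Delta=F^0(J_1,a,x)+F^0(J_2,x,b)-F^0(J,a,b)\ge0 .$$

- If $\Delta>m(J)$, the player pays $1$ and the game ends.
- Otherwise the player pays $(\Delta+c_t(x))/m(J)$ and a successor is drawn. Accordingly, the game moves to $(J_1,a,x,g')$, moves to $(J_2,x,b,g')$, or ends.

By (4), a play has at most $h$ choices, and its payments total at most $2h+1$.

The *reference policy* $\pi_0$ repeats the previous action with probability $1-1/h$ and otherwise picks a uniform action. For $\tau\ge0$, let $V_\tau(v)$ be the least expected cost from $v$ when drawing an action from a distribution $\pi$ costs an extra $\tau\,\mathrm{KL}(\pi\|\pi_0)$.

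### 4.1 Our coreset algorithm

The intervals visited in the game depend on neither the query nor the player, so they can be sampled in advance. A *depth-$j$ trace* from a small interval consists of all its times. From any other interval $J$, it consists of:

- a pivot $t$ of $J$;
- a *continuation*, which is a depth-$j$ trace from a random successor;
- if $j\ge1$, $B$ *side traces* of depth $j-1$, each from its own random successor.

Given $t$, these traces are independent. A trace from "nothing" is empty.

**Algorithm 1: Coreset construction for HMM time series clustering.**

1. Set $\eta=\varepsilon/C$ and $\xi=\eta^2/(18d)$.
2. Write $(x_{it},x_{i,t-1})=\bar u+Uy_{it}$, where $y_{it}\in\mathbb R^r$, $r\le2d$, $\sum y_{it}=0$ and $\sum y_{it}y_{it}^\top=nI_r$.
3. Set $m_{it}=1+\|y_{it}\|^2$, $M_i=\sum_tm_{it}$ and $M=\sum_iM_i\le3dn$. Use (2) and (3) with $k+2$ states and $h=2+\lceil\log_{4/3}M\rceil$.
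4. Sort the $T_i$ in decreasing order. Keep those of ranks $r_1=1$, $r_{s+1}=\lfloor(1+\xi)r_s\rfloor+1$.
5. Repeat $\lceil CH^2\xi^{-2}(k^2+kd^2)\ln(kdn/\xi)\rceil$ times: pick entity $i$ with probability $M_i/M$, and draw a depth-$j^\star$ trace from $(0,T_i+1)$.
6. Output the traces with their observations, interval ends and masses, the kept lengths, and $\bar u,U,M,N,n$.

Given a query, a trace $\mathcal T$ from $J$ assigns a number $X(\mathcal T,v)$ to each position $v$ on $J$. Below, $\mathrm{pay}(g)$ is the payment for action $g$ at the pivot of $\mathcal T$. For a trace $\mathcal T'$ from a successor, $v_g$ is the position to which $g$ leads on that successor. We put $X(\mathcal T',v_g)=0$ if the game ends.

**Algorithm 2: Evaluation of a depth-$j$ trace.**

1. If $J$ is small, return $\mathrm{val}(v)$.
2. If $j=0$, let $\hat\pi=\pi_0$. Otherwise let $\hat\pi(g)\propto\pi_0(g)e^{-\hat Q(g)/\tau_j}$, where
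$$\hat Q(g)=\mathrm{pay}(g)+\frac1B\sum_{\text{side traces }\mathcal T'}X(\mathcal T',v_g).$$
3. Return $\tau_j\mathrm{KL}(\hat\pi\|\pi_0)+\sum_g\hat\pi(g)\big(\mathrm{pay}(g)+X(\text{continuation},v_g)\big)$.

Since $\pi_0\ge1/(hk^3)$, we always have $0\le X\le H$. Section 7 shows how to obtain $f'_S(\theta)$ from these numbers.

### 4.2 Our main theorem

**Theorem 4.3 (Main result).** For every dataset, every $k\ge1$ and every $\varepsilon\in(0,1)$, Algorithm 1 outputs a lightweight $\varepsilon$-coreset with probability at least $0.9$. Its size, and the time to compute $f'_S(\theta)$, are $\exp(O(L^5))$. The construction takes time $O(nd^2+N\log N)+\exp(O(L^5))$.

We derive it from a statement about path problems.

**Theorem 4.4 (Sampling for path problems).** A depth-$j^\star$ trace $\mathcal T$ from $J$ has size and evaluation time $\exp(O(\ln^5(kh/\xi)))$. Its law depends only on the masses. For every query and every position $v$ on $J$,
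$$|\mathbb E\,X(\mathcal T,v)-\mathrm{val}(v)|\le\xi .$$
Hence $O(H^2/\xi^2)$ independent traces give $F(J,a,b)$ up to $\pm2\xi\,m(J)$ with probability $0.9$.

With unit masses, this covers every HMM whose emission log-densities lie in an interval of length one. Scaling the query, including $\kappa$, covers any bounded range.

**Proof overview.** There are two main lemmas.

**Lemma 4.5 (The game has a near-optimal strategy that rarely changes action).** For every position $v$ and every $\tau\ge0$,
$$\mathrm{val}(v)\le V_0(v)\le V_\tau(v)\le\mathrm{val}(v)+\xi/4+\tau R/2 .$$

The player follows a posterior sample $z$ of the hidden path. We classify transitions by how often $z$ uses them. Detours along frequent transitions must be cheap, since otherwise $z$ could be improved by undoing such a detour many times. So $z$ can be rerouted through a canonical cycle at most pivots. The canonical cycles form a hierarchy in which only $\log_2k$ changes occur along any branch.

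**Lemma 4.6 (Shallow traces estimate the value of the game).** Suppose that $V_\tau\le V_0+R\tau$ at all positions for all $\tau\ge\tau_{j^\star}$. Let $W_j(v)$ be the expectation of $X(\mathcal T,v)$ for a depth-$j$ trace. Then $0\le W_j-V_{\tau_j}\le\tau_j/4$ for $0\le j\le j^\star$.

Each level of nesting performs one step of regularized policy iteration. We show that such a step squares the error, measured in units of $\tau$, with no dependence on the length of the game. The hypothesis lets us lower $\tau$ geometrically while staying in the region of quadratic convergence.

We also prove the following lower bounds.

**Theorem 4.7 (The one-cluster term is necessary).** Let $q\ge2$, $k=3q-1$, $d=1$ and $n=q2^{q-1}$. Consider summaries that give $f'(\theta)$ up to $\pm\frac12(f'(\theta)+n)$ for all $\theta$ with equal variances and $\Lambda^{(l)}=0$. Some $\{0,1\}$-valued dataset needs a summary of $\Omega(2^{k/3})$ bits.

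**Theorem 4.8 (Quasi-polynomial size is necessary for sampling).** There is a constant $c>0$ such that the following holds. Let $\xi\le c$ and $k\ge\log_2(1/\xi)$. Let $T$ be a power of two with $\log_2T\ge\log_2^4(1/\xi)$, and let all masses be $1$. Let $Y\subseteq[T]$ be a random set of size at most $y$, independent of the query. Suppose that for every query, $F((0,T+1),a,b)$ can be estimated up to $\pm\xi T$ with probability $2/3$ from $w$, $\kappa$ and $(c_t)_{t\in Y}$. Then
$$y\ge(\log T)^{c\log(1/\xi)}.$$

For $\xi=1/\log_2T$ and $k=\lceil\log_2(1/\xi)\rceil$, this is $\exp(\Omega(\ln^2(k\log T/\xi)))$.

**Remark 4.9 (Technical comparison with prior works).** Guessing a middle state is Savitch's recursion [22], and subtracting $F^0$ is potential-based shaping [18]. Section 5 uses heavy paths [23] and an exchange argument like those in proximity bounds for integer programs [7]. Policy iteration is a form of Newton's method [19]. Its regularized version is known to converge quadratically near the optimum, with constants that depend on the horizon [5], and temperature annealing appears in [24, 26]. Our use of quadratic variation in Lemma 6.1 is inspired by the fixed-point argument for quadratic backward equations in [25]. The counting in Theorem 4.8 is in the spirit of bounds for universal trees [8].

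## 5 Proof of Lemma 4.5: A near-optimal strategy that rarely changes action

Restricting the sum over paths to $z_t=x$ gives
$$F(J,a,b)\le F(J_1,a,x)+c_t(x)+F(J_2,x,b).$$
Subtract $F^0(J,a,b)$, divide by $m(J)$, and recall that $\mathrm{val}\le1$. For every action, $\mathrm{val}(v)$ is then at most the payment plus the expected $\mathrm{val}$ of the next position. By induction, $\mathrm{val}\le V_0$. Clearly $V_0\le V_\tau$.

For the last inequality, fix $v=(I,a,b,g)$ with $\bar m:=m(I)>K$. Split $I$ recursively with independent pivots. Call the intervals that are split *nodes*, and the remaining ones *leaves*. By (4), the masses of the nodes containing a given time decrease by a factor of at least $4/3$ at each step. If $\Pi$ is the set of pivots, then
$$\sum_{\text{nodes }J}m(J)\le h\bar m,\qquad|\Pi|\le h\bar m/K.\tag{5}$$
Given this tree, a play reaches $J$ with probability at most $m(J)/\bar m$.

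Independently of the tree, draw a path $z$ on $I$ from $a$ to $b$ with probability proportional to $e^{-\mathrm{cost}(z)/\kappa}$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$F(I,a,b)=\mathbb E\,\mathrm{cost}(z)-\kappa\,\mathrm{Ent}(z).\tag{6}$$
Let $w_{\min}$ be the least weight of a path on $I$ from $a$ to $b$, and let $\sigma=w(z)-w_{\min}\ge0$. Since $F(I,a,b)\le w_{\min}+\bar m$ and $\mathrm{Ent}(z)\le\bar m\ln k$,
$$\mathbb E\,\sigma\le(1+\ln k)\bar m.\tag{7}$$

For each $z$ we define a deterministic strategy that may depend on the history of the play. By dynamic programming, its expected regularized cost is at least $V_\tau(v)$. So it suffices to bound this cost on average over $z$.

### 5.1 Modes and anchors

Let $\#(e)$ be the number of steps of $z$ that use the edge $e\in[k]^2$. For an integer $q\ge1$, let $G_q$ be the graph of edges with $\#(e)\ge q$.

**Lemma 5.1.** If $\#(e)\ge k^2q$, then $e$ lies on a cycle of $G_q$.

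*Proof.* Let $e=(x,y)$, and let $Y$ be the set of states reachable from $y$ in $G_q$. If $x\notin Y$, then $z$ leaves $Y$ at least $\#(e)-1$ times. It does so along at most $k^2/4$ edges, each used at most $q-1$ times. Hence $\#(e)\le1+k^2(q-1)/4<k^2q$. ∎

Consider a strongly connected component of $G_q$ that contains an edge, and let $p$ be its period. Label its states by $\chi(x)\in\mathbb Z_p$ so that each of its edges increases $\chi$ by one. A *$q$-mode* is one of the $p$ sets
$$\{(x,t): x\text{ in the component},\ t\in\mathbb Z,\ \chi(x)-t\equiv j\bmod p\}.$$

**Lemma 5.2.** If $(x,t)$ and $(y,t')$ lie in one $q$-mode and $t'-t\ge3k^2$, then $G_q$ has a walk of length $t'-t$ from $x$ to $y$.

*Proof.* This is standard; compare [1]. Take a walk from $x$ to $y$ of length at most $k^2$ that visits the whole component. The missing length is a multiple of $p$ and is at least $k^2$. The simple cycles have lengths at most $k$, with greatest common divisor $p$. By Schur's bound on the Frobenius number, every multiple of $p$ that is at least $k^2$ is a sum of such lengths. Insert the corresponding cycles. ∎

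Distinct $q$-modes are disjoint, and each $(q+1)$-mode lies in a $q$-mode. So the pairs $(q,\text{$q$-mode})$ form a finite forest. Its childless vertices are disjoint modes, and each contains a pair $(x,0)$. Hence there are at most $k$ of them.

We give each vertex of the forest an action, its *anchor*. At a childless vertex, pick a pair $(x,\varphi)$ in the mode and a simple cycle of $G_q$ through $x$, of length $p'$. The anchor is $(x,p',\varphi\bmod p')$. Any other vertex inherits the anchor of a child whose subtree has the most childless vertices. That count at least halves whenever the anchor changes, so
$$\text{the anchor changes at most }\log_2k\text{ times along a downward path.}\tag{8}$$

Let $\rho=4k^2$. For $t\in I$, let $\nu_t$ be the least value of $\#(e)$ over the steps of $z$ between times $t-\rho$ and $t+\rho$. Put $\nu_t=1$ if this window extends beyond an end of $I$. Let $\hat m_t$ be the total mass of the times in $I$ within distance $2\rho$ of $t$. The sum of $1/\#(e)$ over all steps of $z$ is at most $k^2$, so
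$$\sum_{t\in I}1/\nu_t\le2\rho(k^2+1),\qquad\sum_{t\in I}\hat m_t\le(4\rho+1)\bar m.\tag{9}$$

If $q\le\nu_t/k^2$, Lemma 5.1 shows that all pairs $(z_s,s)$ with $|s-t|\le\rho$ lie in one $q$-mode. Denote its anchor by $g_{q,t}$.

**Lemma 5.3 (Detours along frequent edges are cheap).** Let $4\rho\le q\le\nu_t/k^2$. One can change $z$ at the times strictly between $t-\rho$ and $t+\rho$ so that its state at time $t$ becomes $g_{q,t}(t)$ and its weight grows by at most $4\rho\sigma/q$.

*Proof.* Let $g_{q,t}=(x,p',\varphi)$, and choose $t_0\equiv\varphi\pmod{p'}$ with $t_0\le t<t_0+p'$. The cycle defining the anchor lies in $G_q$. Both $(x,t_0)$ and $(x,t_0+p')$ lie in the $q$-mode of $(z_t,t)$. By Lemma 5.2, there is a walk in $G_q$ that leaves $z$ at time $t-\rho$, reaches $x$ at time $t_0$, follows that cycle once, and rejoins $z$ at time $t+\rho$.

Let $\delta(e)$ be the number of uses of $e$ by this walk, minus the number by the segment it replaces. Let $j=\lfloor(q-1)/(2\rho)\rfloor\ge q/(4\rho)$. Since $\delta$ is supported on $G_q$ and $\delta\le2\rho$, the vector $\#-j\delta$ is nonnegative and has the same support as $\#$. It also has the same total, and the same difference between out-degree and in-degree at every state.

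By Euler's theorem, $\#-j\delta$ is the vector of edge counts of a path on $I$ from $a$ to $b$. Hence
$$w(z)-j\sum_ew(e)\delta(e)\ge w_{\min},$$
and the detour adds weight at most $\sigma/j$. Finally, replace the cycle by the fixed closed walk of length $p'$ through $x$. This does not increase the weight, and it places $g_{q,t}(t)$ at time $t$. ∎

### 5.2 The strategy and its payments

For a node $J$, put
$$q^+(J)=\lceil K\bar m/m(J)\rceil,\qquad q^-(J)=\lceil\bar m/(Km(J))\rceil .$$
A time $t\in J$ is *free* in $J$ if

- (a) $\hat m_t\le m(J)/K$;
- (b) $\nu_t\ge k^2q^+(J)$;
- (c) $t$ is at distance more than $2\rho$ from both ends of $J$.

Whenever the pivot $t$ of $J$ is free, apply Lemma 5.3 with $q=q^+(J)\ge K\ge4\rho$, using a detour determined by $z$, $J$ and $t$. Of any two nodes, one does not contain the pivot of the other. So by (c), the detours occupy disjoint windows. Let $z'$ be the path with all these detours.

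The strategy plays $g_{q^+(J),t}$ at a free pivot $t$, and the constant action $z'_t$ at any other pivot. Each detour stays inside its own node, so $z'_t$ depends only on $z$ and the pivots seen so far. In both cases the state placed at the pivot is $z'_t$.

Define
$$\Gamma=\sum_{t\in\Pi}c_t(z'_t)+\sum_{\text{leaves }J=(t^-,t^+)}F(J,z'_{t^-},z'_{t^+}).$$
By telescoping, $\Gamma-F^0(I,a,b)$ is the sum of $\Delta+c_t(z'_t)$ over the nodes and of $F-F^0$ over the leaves. All these terms are nonnegative. Ending the game when $\Delta>m(J)$ only lowers the payments. So the expected payment is at most $(\mathbb E\,\Gamma-F^0(I,a,b))/\bar m$.

Fix the tree. The quantity $e^{-\Gamma/\kappa}$ is the sum of $e^{-\mathrm{cost}/\kappa}$ over the paths from $a$ to $b$ that agree with $z'$ on $\Pi$. The Gibbs variational inequality, applied conditionally on $z'_\Pi$, gives
$$\mathbb E\,\Gamma\le\mathbb E\,\mathrm{cost}(z')-\kappa\,\mathrm{Ent}(z'\mid z'_\Pi).$$
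The path $z$ is determined by $z'$ and by the states of $z$ at distance less than $\rho$ from $\Pi$. Hence
$$\mathrm{Ent}(z)\le\mathrm{Ent}(z'\mid z'_\Pi)+2\rho|\Pi|\ln k .$$
By (a), Lemma 5.3 and (5),
$$\mathrm{cost}(z')-\mathrm{cost}(z)\le\sum_J\Big(\frac{m(J)}K+\frac{4\rho\sigma\,m(J)}{K\bar m}\Big)\le\frac hK(\bar m+4\rho\sigma).$$
Combining these bounds with (5), (6) and (7) gives
$$\mathbb E\,\Gamma\le F(I,a,b)+O(hk^2\ln k/K)\,\bar m .$$
Thus the expected payment is at most $\mathrm{val}(v)+\xi/4$.

### 5.3 Bounding the number of changes

Let $J\ne I$ be a node with parent $J'$. A time $t\in J$ is *calm* in $J$ if it is free and

- (d) every step of $z$ between two times of $J$ has $\#(e)\ge k^2q^-(J)$;
- (e) $g_{q,t}$ is the same for all $q$ with $q^-(J')\le q\le q^+(J)$.

No time is calm in $I$. Note that $q^-(J')\le q^-(J)\le q^+(J)$.

Suppose that the pivots $t'$ of $J'$ and $t$ of $J$ are both calm. By (d) for $J'$ and Lemma 5.1, the pairs $(z_{t'},t')$ and $(z_t,t)$ lie in one $q^-(J')$-mode. Using (e) for both nodes,
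$$g_{q^+(J'),t'}=g_{q^-(J'),t'}=g_{q^-(J'),t}=g_{q^+(J),t}.$$
So the action at $J$ repeats the previous one.

**Lemma 5.4.** For every tree and every $z$,
$$\sum_J\ \sum_{t\in J\text{ not calm}}m_t=O(\bar m\ln k\ln K).$$

*Proof.* The root contributes $\bar m$. We treat the conditions in turn, using $K\ge k^4h$.

*Conditions (a) and (b).* If one of them fails, then
$$m_t\le m(J)<2k^2K(\hat m_t+\bar m/\nu_t).$$
For a fixed $t$, at most $1+\log_{4/3}\big(2k^2K(\hat m_t+\bar m/\nu_t)/m_t\big)$ nodes containing $t$ satisfy this. Average over $t$ with weights $m_t/\bar m$. By Jensen's inequality and (9), the contribution is $O(\bar m\ln K)$.

*Condition (c), when (a) holds.* Suppose a time satisfying (a) is within $2\rho$ of an end of $J$. Then the times of $J$ within $2\rho$ of that end have total mass at most $m(J)/K$. By (5), the contribution is at most $2h\bar m/K\le2\bar m$.

*Condition (d).* Each time lies in $O(\ln K)$ nodes with $m(J)>\bar m/K$, so these nodes contribute $O(\bar m\ln K)$. Any other node has $q^-(J)\le2\bar m/(Km(J))$. If it violates (d), it contains a step whose edge satisfies $m(J)<2k^2\bar m/(K\,\#(e))$. For a fixed step, these nodes are nested and have total mass at most $8k^2\bar m/(K\,\#(e))$. Summing over the steps gives at most $8k^4\bar m/K\le8\bar m$.

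*Condition (e), when (b) holds.* If (e) fails, then $g_{q,t}\ne g_{q+1,t}$ for some $q$ with $q^-(J')\le q<q^+(J)$. These inequalities imply
$$m(J')\ge\bar m/(Kq),\qquad m(J)<K\bar m/q .$$
Fix $t$ and $q$. All such nodes containing $t$, except the smallest, have mass in $[\bar m/(Kq),K\bar m/q]$. So there are $O(\ln K)$ of them. By (8), each $t$ has at most $\log_2k$ such values of $q$. The contribution is $O(\bar m\ln k\ln K)$. ∎

Given $z$, the set of calm times of $J$ is determined before its pivot is drawn. By (4) and Lemma 5.4, the nodes whose pivot is not calm have expected total mass $O(\bar m\ln k\ln K)$. A play therefore meets $O(\ln k\ln K)$ of them in expectation, and each accounts for at most two changes of action.

A deterministic choice $g$ has divergence $\ln(1/\pi_0(g))$ from $\pi_0$. This is at most $2/h$ for a repetition, and at most $\ln(hk^3)\le\ln K$ for a change. The expected total divergence is thus $O(\ln k\ln^2K)\le R/2$. Together with Section 5.2, this proves Lemma 4.5. ∎

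## 6 Proof of Lemma 4.6: Shallow traces estimate the value of the game

All functions $W$ on positions in this section equal $\mathrm{val}$ on small intervals, and equal $0$ once the game has ended. Given a position and a pivot, let
$$Q^W(g)=\mathrm{pay}(g)+\mathbb E[W(\text{next position})\mid g].$$
Define
$$(\mathcal B_\tau W)(v)=\mathbb E_{\text{pivot}}\min_\pi\big[\langle\pi,Q^W\rangle+\tau\mathrm{KL}(\pi\|\pi_0)\big].$$
This is nondecreasing in $W$ and in $\tau$, and $V_\tau=\mathcal B_\tau V_\tau$. By induction, $W\ge\mathcal B_\tau W$ implies $W\ge V_\tau$.

For $\tau>0$, the minimum is attained by the *greedy policy* $\pi\propto\pi_0e^{-Q^W/\tau}$. Every distribution $\pi'$ satisfies
$$\langle\pi',Q^W\rangle+\tau\mathrm{KL}(\pi'\|\pi_0)=\langle\pi,Q^W\rangle+\tau\mathrm{KL}(\pi\|\pi_0)+\tau\mathrm{KL}(\pi'\|\pi).\tag{10}$$

### 6.1 One exact step squares the error

**Lemma 6.1.** Suppose that $W\ge\mathcal B_\tau W$ and $W-V_\tau\le\delta\le\tau$ everywhere. Let $W^+$ be the expected regularized cost of the greedy policy $\pi$ for $W$. Then $W^+-V_\tau\le\delta^2/\tau$.

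*Proof.* Let $D=W-V_\tau\in[0,\delta]$, and let $\pi^\star$ be the greedy policy for $V_\tau$. Given a position and a pivot, put
$$u(g)=Q^W(g)-Q^{V_\tau}(g)=\mathbb E[D(\text{next})\mid g],\qquad\bar u=\langle\pi,u\rangle.$$
Then $\pi^\star\propto\pi e^{u/\tau}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathrm{KL}(\pi\|\pi^\star)=\ln\mathbb E_\pi e^{(u-\bar u)/\tau}\le\mathrm{Var}_\pi(u)/\tau^2 .$$
Apply (10) to $V_\tau$ and sum along a play under $\pi$:
$$W^+-V_\tau=\tau\,\mathbb E\sum\mathrm{KL}(\pi\|\pi^\star)\le\frac1\tau\,\mathbb E\sum\mathrm{Var}_\pi(u).\tag{11}$$

The first hypothesis gives
$$D(v)\ge(\mathcal B_\tau W-\mathcal B_\tau V_\tau)(v)\ge\mathbb E_{\text{pivot}}\,\bar u .$$
So $Z=\delta-D$ satisfies $0\le Z(v)\le\mathbb E_{\text{pivot}}(\delta-\bar u)$. By Jensen's inequality,
$$\mathbb E\,Z(\text{next})^2\ge\mathbb E_{\text{pivot}}\big[(\delta-\bar u)^2+\mathrm{Var}_\pi(u)\big]\ge Z(v)^2+\mathbb E_{\text{pivot}}\mathrm{Var}_\pi(u).$$
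Since $0\le Z^2\le\delta^2$, telescoping gives $\mathbb E\sum\mathrm{Var}_\pi(u)\le\delta^2$. Substitute this in (11). ∎

### 6.2 Annealing with sampled steps

Given the pivot, the continuation is independent of the side traces. Hence
$$W_j(v)=\mathbb E\big[\tau_j\mathrm{KL}(\hat\pi\|\pi_0)+\langle\hat\pi,Q^{W_j}\rangle\big]\ge(\mathcal B_{\tau_j}W_j)(v),\tag{12}$$
and so $W_j\ge V_{\tau_j}$. We prove the upper bound by induction on $j$. For $j=0$, we have $W_0\le2h+1\le\tau_0/4$.

Let $j\ge1$ and $\tau=\tau_j$. The function $\tau'\mapsto V_{\tau'}(v)$ is a minimum of affine functions, so it is concave. The hypothesis of the lemma gives
$$V_{\tau_{j-1}}-V_\tau\le\frac{\tau_{j-1}-\tau}{\tau_{j-1}}\,(V_{\tau_{j-1}}-V_0)\le(\tau_{j-1}-\tau)R=\tau/10 .$$
Since $\tau_{j-1}\le1.1\tau$, the induction hypothesis yields $W_{j-1}-V_\tau\le0.375\tau$. Also $W_{j-1}\ge\mathcal B_\tau W_{j-1}$, by (12) and monotonicity in $\tau$. Let $\pi$ be the greedy policy for $W_{j-1}$, with regularized cost $W^+$. By Lemma 6.1,
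$$W^+-V_\tau\le0.15\,\tau .$$

It remains to compare $W_j$ with $W^+$. Let $\beta=\|\hat Q-Q^{W_{j-1}}\|_\infty$. Each $\hat Q(g)$ is unbiased and has variance at most $H^2/B$, so $\mathbb E\beta\le k^3H/\sqrt B$. Moreover,
$$\tau\mathrm{KL}(\hat\pi\|\pi)\le2\beta,\qquad\|\hat\pi-\pi\|_1\le\beta/\tau .$$
The first bound holds because $|\ln(\hat\pi/\pi)|\le2\beta/\tau$. For the second, the derivative of a softmax distribution in a direction $x$ has $\ell_1$ norm equal to the mean absolute deviation of $x$, which is at most $\|x\|_\infty$.

By (10) and (12),
$$W_j(v)-W^+(v)=\mathbb E\Big[\tau\mathrm{KL}(\hat\pi\|\pi)+\langle\hat\pi-\pi,Q^{W^+}-Q^{W_{j-1}}\rangle+\langle\hat\pi,Q^{W_j}-Q^{W^+}\rangle\Big].$$
All values lie in $[0,H]$ and $\tau\le H$, so the first two terms total at most $3H\beta/\tau$. The last term is an average of $W_j-W^+$ over next positions. There are at most $h$ choices, so by (3),
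$$W_j-W^+\le\frac{3hk^3H^2}{\tau\sqrt B}\le\frac\tau{10}.$$
Therefore $W_j-V_\tau\le\tau/4$. ∎

## 7 Proof of Theorems 4.3 and 4.4

*Proof of Theorem 4.4.* For $\tau\ge\tau_{j^\star}=\xi/(2R)$, Lemma 4.5 gives $V_\tau-V_0\le\xi/4+\tau R/2\le R\tau$. So Lemma 4.6 applies, and
$$\mathrm{val}\le W_{j^\star}\le\mathrm{val}+\xi/4+\tau_{j^\star}R/2+\tau_{j^\star}/4\le\mathrm{val}+\xi .$$

A depth-$j^\star$ trace contains $O((h+K)(hB)^{j^\star})$ times and intervals. Here $B=(kh/\xi)^{O(1)}$ and $j^\star=O(R\ln(hR/\xi))=O(\ln^4(kh/\xi))$. This gives the size bound. Each interval carries at most $k^5$ positions, so evaluating them all from the bottom up gives the time bound. The last claim follows from Chebyshev's inequality. ∎

*Proof of Theorem 4.3.* We turn $\theta$ into a query and then round it into a finite family.

**Step 1: Reduction to a path problem.** Write $\psi_{it}(l)=\|A_ly_{it}+b_l\|^2$, where $A_l$ and $b_l$ are computed from $\theta$, $\bar u$ and $U$. Whitening gives $\mathrm{var}(\theta)=n\max_l\|A_l\|_F^2$. Put
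$$s^2=1+\mathrm{var}(\theta)/n,\qquad\gamma=6s^2/\eta .$$
Then $\|A_ly_{it}\|^2\le s^2m_{it}$.

Let $\tilde\psi_{it}(l)$ be $\psi_{it}(l)$ clipped to the range $\|b_l\|^2\pm\gamma m_{it}/2$. We have
$$\big|\psi_{it}(l)-\|b_l\|^2\big|\le s^2m_{it}+2s\sqrt{m_{it}}\,\|b_l\| .$$
If clipping occurs, the right side exceeds $3s^2m_{it}/\eta$, which forces $s\sqrt{m_{it}}<\eta\|b_l\|$. The change is then at most $3\eta\|b_l\|^2$, while $\psi_{it}(l)\ge(1-\eta)^2\|b_l\|^2$. So always $\tilde\psi\in(1\pm4\eta)\psi$.

Let $\delta_l=\frac12\big(\ln|\Sigma^{(l)}|-\min_{l'}\ln|\Sigma^{(l')}|\big)\ge0$. By the Gibbs variational formula, entity $i$ contributes to $f'$ the minimum, over laws $\nu$ on label sequences, of
$$\mathrm{KL}(\nu\,\|\,\text{the chain})+\mathbb E_\nu\sum_t\big(\delta_{z_t}+\psi_{it}(z_t)\big).$$
All terms are nonnegative. Replacing $\psi$ by $\tilde\psi$ therefore gives an objective $\tilde f\in(1\pm4\eta)f'$.

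Add a start state and an end state, both with zero costs. For $l,l'\in[k]$, define
$$\kappa=\frac1\gamma,\qquad c_{it}(l)=\frac{\tilde\psi_{it}(l)-\|b_l\|^2}\gamma+\frac{m_{it}}2,\qquad w(l',l)=\frac{\ln(1/P_{l'l})+\delta_l+\|b_l\|^2}\gamma .$$
Edges from the start state to $[k]$ use $\alpha_l$ in place of $P_{l'l}$. Edges from $[k]$ to the end state have weight $0$. All other edges have infinite weight.

Let $F_i$ and $F_i^0$ be the values from start to end on $(0,T_i+1)$. Put $\mathcal F=\sum_iF_i^0$ and $\mathcal E=\sum_i(F_i-F_i^0)\in[0,M]$. Then
$$\tilde f=\gamma(\mathcal F+\mathcal E-M/2).\tag{13}$$

**Step 2: Estimating $\mathcal F$.** The matrix $(e^{-w(l',l)/\kappa})_{l',l\in[k]}$ and the corresponding initial vector are substochastic. So $F_i^0$ is a nonnegative, nondecreasing function of $T_i$.

Replace the length of rank $j$ by that of rank $r_s$, where $r_s\le j<r_{s+1}$. If exactly $j\ge1$ lengths reach a given threshold, then afterwards at least $j$ and at most $r_{s+1}-1\le(1+\xi)j$ do. Summing over thresholds, we obtain an estimate $\hat{\mathcal F}\in[\mathcal F,(1+\xi)\mathcal F]$ from the $O(\xi^{-1}\ln(2N))$ kept lengths.

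**Step 3: Rounding the query.** Let $w_{\max}=6kM/\xi$ and $\zeta=1/\lceil dk/\xi\rceil$. Replace all weights above $w_{\max}$ by $\infty$. If no finite edge now enters a state, set its costs to zero.

For every other $l\in[k]$ we have $\|b_l\|^2\le\gamma w_{\max}$. So $c_{it}(l)-m_{it}/2$ is a quadratic polynomial in $y_{it}$, clipped to $\pm m_{it}/2$, with coefficients of magnitude $O(\sqrt{w_{\max}})$. Round these coefficients, the finite weights and $\kappa$ up to multiples of $\zeta$. The result lies in a fixed family of
$$\exp\big(O((k^2+kd^2)\ln(kdn/\xi))\big)$$
queries.

Suppose that $\mathcal F\le M/\xi$. Then $F_i^0\le F_i\le2M/\xi$. The deleted paths form at most a fraction $k^ne^{-(w_{\max}-2M/\xi)}\le\xi/2$ of the sums defining $F_i$ and $F_i^0$. So deletion changes each by at most $\xi$.

Rounding the weights and coefficients changes the cost of each path by $O(\zeta d)M_i$. Rounding $\kappa$ changes $F_i$ and $F_i^0$ by at most $\zeta T_i\ln k$, because their derivatives in $\kappa$ are minus entropies. In total, $\mathcal E$ changes by $O(\xi)M$.

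**Step 4: Estimating $\mathcal E$.** Evaluate every stored trace on the rounded query, from start to end, with a fixed previous action. Use the value $0$ if the rounded $F_i^0$ is infinite. Let $\hat{\mathcal E}$ be $M$ times the average, clipped to $[0,M]$.

The values are independent and lie in $[0,H]$. By Hoeffding's inequality and a union bound, with probability $0.9$ the average is within $\xi$ of its mean for every query in the family. Assume this event.

If $\mathcal F\le M/\xi$, Theorem 4.4 and Step 3 give $|\hat{\mathcal E}-\mathcal E|=O(\xi)M$. Otherwise $|\hat{\mathcal E}-\mathcal E|\le M\le\xi\mathcal F$.

Finally, set $f'_S(\theta)=\gamma(\hat{\mathcal F}+\hat{\mathcal E}-M/2)$. By (13), $\gamma\mathcal F\le\tilde f+\gamma M/2$. Also $\xi\gamma M\le\eta s^2n$. Hence, for all $\theta$,
$$|f'_S-f'|\le4\eta f'+O(\xi)\gamma(\mathcal F+M)=O(\eta)\big(f'+\mathrm{var}(\theta)+n\big),$$
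which is (1).

The size and evaluation time follow from Theorem 4.4, since $\ln((k+2)h/\xi)=O(L)$. Whitening takes $O(nd^2+d^3)$ time and sorting takes $O(N\log N)$. Each pivot is found by binary search in the prefix sums of the masses. ∎

## 8 Proof of Theorems 4.7 and 4.8

### 8.1 The one-cluster term is necessary

Let the dataset be any set of $2^{q-1}$ strings in $\{0,1\}^q$, with $x_{i0}=0$. For $u\in\{0,1\}^q$, we build a chain whose first $q$ means spell exactly the strings other than $u$. Its states are:

- an *agreeing* state at each position $j<q$, with mean $u_j$;
- two *disagreeing* states at each position $j\le q$, with means $0$ and $1$.

Initially, and from an agreeing state, the chain enters the next position $j$ in its agreeing state, if there is one, or in its disagreeing state with mean $1-u_j$. From a disagreeing state, it enters either disagreeing state at the next position. All choices are uniform, and the states at position $q$ are absorbing. Every variance is $1/(20n)$.

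If $u$ is not in the dataset, each series has a label sequence with zero cost and probability at least $2^{-q}$. So $f'\le n$. If $u$ is in the dataset, every possible label sequence for it has a mismatch. So $f'\ge10n$.

The summary distinguishes these cases for every $u$, and therefore determines the dataset. There are $\binom{2^q}{2^{q-1}}\ge2^{2^{q-1}}$ datasets. ∎

### 8.2 Quasi-polynomial size is necessary for sampling

Logarithms in this proof have base two. Let $r$ be the largest integer with $8^{-r}\ge20\xi$. Let $A$ be the least power of two that is at least $(\xi^{-1}\log T)^5$, and let $s_{\max}=\lfloor\log_AT\rfloor-1$. Fix *scales* $1\le s_1<\dots<s_r\le s_{\max}$, and put $\ell_j=A^{s_j}$ and $\ell_0=1$.

**The instance.** A $0$-run with sign $\beta\in\{\pm1\}$ is a constant string of $\beta$'s. For $j\ge1$, a $j$-run with sign $\beta$ is a concatenation of independent blocks of length $\ell_j$. Each block draws a uniform sign $\beta'$, and its two halves are then independent $(j-1)$-runs with signs $\beta'$ and $\beta'\beta$. The data $x$ is an $r$-run of length $T$ with a uniform sign.

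Put
$$\delta_j=8^{-j}/2,\qquad C_0=1/2,\qquad C_j=C_{j-1}-\delta_{j-1}/4,\qquad\lambda_j=\delta_{j-1}\ell_j/4 .$$
The query uses states $0,\dots,r$, and edges touching other states have infinite weight. The costs are $c_t(0)=(1-x_t)/2$ and $c_t(j)=C_{j-1}$ for $j\ge1$. Staying in a state is free, and moving between states $a\ne b$ has weight $\lambda_{\max(a,b)}$. Take $\kappa=\xi/k$ and both end states equal to $0$.

Let $\Phi_j(J)$ be the least cost of a sequence of states in $\{0,\dots,j\}$ on $J$, with free ends. Then $|F-\Phi_r([T])|\le2\lambda_r+\kappa T\ln k\le2\xi T$.

**The value reveals the sign.** By Hoeffding's inequality and a union bound, the following holds with probability $0.99$. In every run with sign $\beta$, any $u$ consecutive blocks contain $u\pm O(\sqrt{u\log T})$ positive halves, and $u(1-\beta/2)\pm O(\sqrt{u\log T})$ sign changes between adjacent halves.

Let $\eta=\xi/(2r)$ and $Z=C\eta^{-1}\log T$. On this event, we claim that every interval $J$ inside a $j$-run with sign $\beta$ satisfies
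$$\big|\Phi_j(J)-(C_j-\delta_j\beta)|J|\big|\le2j\eta|J|+Z\ell_j.\tag{14}$$

For $j=0$ the left side is zero. For $j\ge1$, consider a two-state problem with switching weight $\lambda_j$. The *high* state costs $C_{j-1}$ per step. The *low* state costs $C_{j-1}-\delta_{j-1}\beta_t$, where $\beta_t$ is the sign of the half containing $t$. Let $\tilde\Phi(J)$ be its optimum.

The value $\Phi_j(J)$ is the same minimum over high/low patterns, except that each low stretch is charged its $\Phi_{j-1}$ value. In both problems, an optimal pattern has at most $|J|/\lambda_j$ switches. Cutting its low stretches at the boundaries of halves gives $O(|J|/(\xi\ell_j)+1)$ pieces. Each cut changes the total $\Phi_{j-1}$ charge by at most $\ell_{j-1}$. By induction and the choice of $A$,
$$|\Phi_j(J)-\tilde\Phi(J)|\le2(j-1)\eta|J|+O(Z\ell_{j-1})\Big(\frac{|J|}{\xi\ell_j}+1\Big)\le(2j-1)\eta|J|+\ell_j .$$

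The pattern that is low exactly on the positive halves is optimal for $\tilde\Phi$ up to $2\lambda_j$. To see this, take the windows of length $\ell_j/2$ centred at the sign changes. They are disjoint, and all but two lie in $J$. In each one, a pattern either switches or spends $\ell_j/4$ steps in the worse state. Either way it pays an extra $\lambda_j$.

Using the counts above,
$$\tilde\Phi(J)=\Big(C_{j-1}-\frac{\delta_{j-1}}2+\frac{\delta_{j-1}}4\Big(1-\frac\beta2\Big)\Big)|J|\pm\Big(\eta|J|+O(\ell_j\eta^{-1}\log T)\Big).$$
The coefficient of $|J|$ is $C_j-\delta_j\beta$, which proves (14).

It follows that $|F-(C_r-\delta_r\beta)T|\le4\xi T$. Since $\delta_r\ge10\xi$, the estimator recovers the sign of the data with probability at least $0.66$.

**Small samples rarely see the sign.** Say that $Y$ *exposes* a $0$-run if it meets it, and exposes a $j$-run if it exposes both halves of one of its blocks. This depends only on $Y$ and the scales.

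If a run is not exposed, the law of its sampled entries does not depend on its sign. This follows by induction: each block has an unexposed half, and the sign of its other half is uniform. Hence, for every choice of scales, $Y$ exposes the data with probability at least $0.3$.

Fix $Y$, and suppose that it exposes the data for given scales. At each level, take a block with both halves exposed, and descend into the half with fewer points of $Y$. This ends at some $t\in Y$. For each $j$, the half containing $t$ holds at most half of the points of $Y$ in the dyadic interval of length $\ell_j$ around $t$.

For a fixed $t$, at most $\log y$ dyadic lengths have this property. So each $t$ serves at most $2^{\log y}=y$ choices of scales, and $Y$ serves at most $y^2$. Taking expectations,
$$y^2\ge0.3\binom{s_{\max}}r\ge0.3\,(s_{\max}/r)^r .$$
The assumptions give $s_{\max}/r\ge(\log T)^{1/3}$ and $r=\Omega(\log(1/\xi))$. ∎

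## 9 Limitations, conclusion, and future work

We have shown that one small sample preserves the likelihood of all hidden Markov models with $k$ states, with no mixing, conditioning or stability assumption.

The result has four limitations:

- The error has an additive part and the size grows slowly with $n$, so our theorem does not subsume the guarantee of [14] for mixtures.
- The coreset is evaluated by Algorithm 2 rather than by a reweighted forward algorithm.
- The constants and exponents are too large for practical use, and we report no experiments.
- We speed up evaluation of the objective, but do not give a fast way to minimize it.

Theorem 4.8 applies only to samples chosen without reading the data. It remains open whether preprocessing can give a summary of polynomial size independent of $n$. For oblivious samples, the right exponent lies between 2 and 5. It would also be interesting to treat continuous hidden states and switching state-space models.
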